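# Deep random features and polynomial rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the generalization error of a random features model with any fixed number of layers, when the size of the training set and the width of each layer grow as separate powers of the input dimension. The labels are a non-linear function of a random polynomial teacher, and the readout is trained with a smooth convex loss and a ridge penalty. We prove that the joint law of label and prediction converges, and we identify the limit through finitely many equations with a unique solution. With one layer, this proves the asymptotic replica equations of Aguirre-López, Franz and Pastore and corrects them for non-linear labels. With more layers, a narrow layer acts as a new input space and creates peaks of the error at non-integer powers of the dimension. We need a non-resonance condition on the exponents. It holds for almost all exponents, and for all networks whose last layer is the narrowest.

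## 1 Introduction

A neural network whose hidden layers are frozen at initialization is a kernel machine. At infinite width, its learning curve in dimension $D$ is a staircase: polynomials of degree $r$ are learnt once the number $P$ of examples exceeds $D^r$ [3]. The random features model (RFM) [2] shows how this picture changes at finite width.

Aguirre-López, Franz and Pastore [1] studied one hidden layer of width $N\sim D^L$, with $P\sim D^K$, a random polynomial teacher and a convex loss. Their replica calculation rests on several unproved assumptions, among them the joint Gaussianity of the teacher's and student's outputs. They leave deeper models as an open problem.

In this work we solve the model rigorously at any fixed depth $M$, with widths $N_k\sim D^{L_k}$. Let $n$ be the smaller of $P$ and $N_M$, up to constants. We find that

- the prediction is a polynomial in the components of the teacher, plus independent Gaussian noise;
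- a layer much wider than $n$ behaves as an infinite one, and a layer of width of order $n$ enters through one scalar factor;
- a layer much narrower than $n$ behaves as a new input space of dimension $N_k$, so that the error can peak whenever $P\sim D^{a_0}N_1^{a_1}N_2^{a_2}\cdots$ with integer $a_k$.

The precise statement is Theorem 1. It includes the transition windows in which $P$ is comparable to several widths and to an integer power of $D$ at once.

### 1.1 Related works

The closest rigorous results are the following.

- For one layer and the quadratic loss, the polynomial regime is treated in [3,4]. Sharp asymptotics on the sphere are given in [5], and dimension-free equivalents in [6].
- For one layer and other convex losses, the proportional regime is solved in [7,8]. Wen, Hu, Lu, Fan and Misiakiewicz [9] treat $P\sim N\sim D^2$ and announce further work on general exponents. They discovered that Gaussian equivalence must be corrected by a few non-Gaussian directions. The polynomials in our limit are an instance of their correction.
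- Deep random features are analysed in [10,11,12], with the sample size and all widths proportional to $D$.

We know of no earlier exact asymptotics for convex losses on deep random features of polynomial width. Some of these papers allow teachers or penalties that we do not consider.

We borrow several ideas. Composition of kernels through generating functions is studied in [13]; we add a truncation at each finite width. Peeling off one layer at a time comes from [10], the resolvent argument for one layer from [18], and the use of Hermite polynomials of inner products from [19]. Proposition 4 adapts to our scaling the description of test scores in [15,16]. Its proof uses the leave-one-out method of [14] and a Stein identity in the manner of [17].

## 2 The model

| Symbol | Definition |
|---|---|
| $N_0=D$, $L_0=1$ | input dimension and its exponent |
| $N_k\sim D^{L_k}$, $P\sim D^K$ | widths and size of the training set |
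| $\Lambda$ | $\min\{K,L_M\}$ |
| $n$ | $P$ if $K\le L_M$, and $N_M$ otherwise |
| $p_I(x)$, $D_r$ | $\prod_{i\in I}x_i$ and $\binom Dr$ |
| $\Pi_r$ | projection onto the span of the $p_I$ of degree $r$ |

The ratios $N_k/D^{L_k}$ and $P/D^K$ tend to positive constants, with real exponents $L_k,K\ge1$.

Inputs are $x\sim\mathcal N(0,I_D)$. The teacher and the label are
$$\xi_\ell(x)=D_\ell^{-1/2}\sum_{|I|=\ell}\theta_I\,p_I(x)\quad(1\le\ell\le B),\qquad y=Y(\xi(x),\varepsilon).\tag{1}$$
The $\theta_I$ and the label noise $\varepsilon$ are independent standard Gaussians. The function $Y$ is polynomially bounded and continuous almost everywhere, with values in a closed set $\mathcal Y\subset\mathbb R$. The examples of [1] are $y=\operatorname{sgn}\nu$ and $y=\nu+\sqrt\Delta\,\varepsilon$, with $\nu=\sum_\ell\tau_\ell\xi_\ell$.

The student's features are
$$\phi^0(x)=x/\sqrt D,\qquad \phi^k(x)=\sigma_k\big(F^k\phi^{k-1}(x)\big)/\sqrt{N_k},\qquad\phi=\phi^M,$$
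where the $N_k\times N_{k-1}$ matrices $F^k$ have independent standard Gaussian entries. From $P$ independent examples, the student learns $\hat f(x)=\hat w\cdot\phi(x)$, where $\hat w$ minimizes
$$\mathcal E(w)=\frac1P\sum_{\mu=1}^P\mathcal L\big(y^\mu,w\cdot\phi(x^\mu)\big)+\frac{\zeta}{2P}\|w\|^2,\qquad\zeta>0\text{ fixed}.\tag{2}$$

Throughout, $Z$ is an independent standard Gaussian. Put $c_{kj}=(\mathbb E\,\sigma_k(Z)\mathrm{He}_j(Z))^2/j!$ and $\kappa_k(t)=\sum_jc_{kj}t^j$.

**Assumption 1.** The activations are all Lipschitz or all polynomial. They are normalized by $\kappa_k(1)=1$, and $c_{k0}=0$ for $k<M$. The last one is not a polynomial of degree at most $\Lambda$.

**Assumption 2.** The loss is nonnegative, and $\mathcal L,\mathcal L',\mathcal L''$ are continuous on $\mathcal Y\times\mathbb R$, where primes act on the second argument. Also $0<\mathcal L''\le C$ and $\mathcal L(y,0)\le C(1+y^2)$. One of the following holds:

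- (a) $\mathcal L''$ is bounded away from zero;
- (b) the activations are polynomial, and $\mathbb E_\varepsilon\mathcal L(Y(\xi,\varepsilon),\lambda)\to\infty$ as $|\lambda|\to\infty$ for almost every $\xi$.

Case (a) contains the quadratic loss. Case (b) contains the logistic loss with noisy labels.

The architecture enters through a recursion in formal variables $t_0,\dots,t_M$. The *exponent* of a monomial $t^{\mathbf a}=\prod_kt_k^{a_k}$ is $\sum_ka_kL_k$. Define
$$g_0=t_0,\qquad g_k=\kappa_k(g_{k-1})\ \text{ with every monomial of exponent}\ge L_k\text{ replaced by }t_k.\tag{3}$$
Call layer $k\ge1$ *narrow* if $L_k<\Lambda$. Call it *resonant* if $L_k\in\mathbb NL_0+\dots+\mathbb NL_{k-1}$, where $\mathbb N=\{0,1,\dots\}$.

**Assumption 3.**

- (a) For every integer $0\le r<\Lambda$, the coefficient of $t_0^r$ in $g_M$ is positive.
- (b) If layer $k$ is narrow and resonant, then $\Lambda-L_k\notin\mathbb NL_0+\dots+\mathbb NL_{M-1}$.

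Part (a) holds if $L_k>1$ and $c_{k1}>0$ for $k<M$, and $c_{Mr}>0$ for $r<\Lambda$. Part (b) is void when no layer is narrow, for instance when all widths have the same exponent. It holds for every $K$ if $1,L_1,\dots,L_{M-1}$ are rationally independent. In general it excludes at most a discrete set of values of $\Lambda$.

## 3 Generalization error

The network affects the error only through two functions $\mathsf d(s)$ and $\mathsf m(s)$ of a parameter $s>0$, which we now define.

Let $k_0$ be the last narrow layer, with $k_0=0$ if there is none. Let $\mathcal C$ be the set of multi-indices of exponent $\Lambda$ that involve only $t_0$ and variables of narrow layers. Set
$$N_{\mathbf a}=\prod_k\frac{N_k^{a_k}}{a_k!},\qquad\gamma_{\mathbf a}=\lim\frac{N_{\mathbf a}}n,\qquad\pi_k=\lim\frac n{N_k}\quad(k>k_0).$$
Put $b_{k_0}=g_{k_0}$, and $b_k=\sum_{j\ge2}c_{kj}g_{k-1}^j$ for $k>k_0$. Let $b_{k\mathbf a}$ be the coefficient of $t^{\mathbf a}$ in $b_k$. Let $h_k$ be the sum of the coefficients of $b_k$ with exponent larger than $\Lambda$.

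With $\omega_{k_0}=1$, consider the following equations for $\omega_{k_0+1},\dots,\omega_M>0$:
$$\begin{gathered}s_k=s\,\omega_k\prod_{j>k}c_{j1}\omega_j,\qquad S_{\mathbf a}=\sum_{k=k_0}^Ms_kb_{k\mathbf a},\\ d_k=\sum_{j=k_0}^ks_j\Big(h_j+\sum_{\mathbf a\in\mathcal C}\frac{\gamma_{\mathbf a}b_{j\mathbf a}}{\gamma_{\mathbf a}+S_{\mathbf a}}\Big),\qquad\omega_k=1-\pi_kd_k.\end{gathered}\tag{4}$$
They have a unique solution, which is smooth in $s$. Indeed, $\omega_k=1$ when $\pi_k=0$. The other equations are the stationarity conditions of
$$\sum_ks_kh_k+\sum_{\mathbf a}\gamma_{\mathbf a}\log(1+S_{\mathbf a}/\gamma_{\mathbf a})+\sum_{\pi_k>0}\frac{\omega_k-\log\omega_k}{\pi_k},$$
which is coercive and has a positive definite Hessian in the variables $\log\omega_k$.

If $\Lambda$ is an integer, put $m(s)=S_{\mathbf a}/(\gamma_{\mathbf a}+S_{\mathbf a})$ with $\mathbf a=(\Lambda,0,\dots,0)$. Otherwise put $m=0$. Finally,
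$$(\mathsf d,\mathsf m)=(d_M,m)\ \text{ if }K\le L_M,\qquad(\mathsf d,\mathsf m)\equiv\big(0,\lim_{s\to\infty}m(s)\big)\ \text{ if }K>L_M.$$

In the limiting problem, $\xi\sim\mathcal N(0,I_B)$ and $y=Y(\xi,\varepsilon)$. Give $\mathrm H_{\mathbf j}(\xi)=\prod_\ell\mathrm{He}_{j_\ell}(\xi_\ell)/\sqrt{j_\ell!}$ the *weight* $\sum_\ell\ell j_\ell$. Let $\mathcal P_<$ and $\mathcal P_=$ be the spans of the $\mathrm H_{\mathbf j}$ of weight less than $\Lambda$ and equal to $\Lambda$. Let $\mathsf P_<$ and $\mathsf P_=$ be the orthogonal projections onto them. For $\chi\ge0$, let $\eta_\chi(y,\lambda)$ be the solution $\alpha$ of $\alpha=-\mathcal L'(y,\lambda+\chi\alpha)$.

The order parameters are $u\in\mathcal P_<$, $v\in\mathcal P_=$, $\chi,\rho\ge0$ and $\hat\chi>0$. Evaluate $\mathsf d,\mathsf m$ at $s=\hat\chi/\zeta$, and put
$$\lambda=u(\xi)+\mathsf m\,v(\xi)+\rho Z,\qquad\alpha=\eta_\chi(y,\lambda).\tag{5}$$
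The equations for the order parameters are
$$\begin{gathered}\hat\chi=-\mathbb E\,\partial_\lambda\eta_\chi(y,\lambda),\qquad\mathsf P_<\alpha=0,\qquad\mathsf P_=\alpha=\hat\chi(1-\mathsf m)v,\\ \chi\hat\chi=\mathsf d,\qquad\rho^2=\frac{\mathbb E\alpha^2}{\hat\chi^2}(\mathsf d-s\mathsf d')+(\mathsf m-\mathsf m^2-s\mathsf m')\|v\|^2.\end{gathered}\tag{6}$$

**Theorem 1.** *Under Assumptions 1–3, system (6) has a unique solution. Condition on the teacher, the matrices $F^k$ and the training set, and let $(x,y)$ be a test example. As $D\to\infty$, the conditional law of $(y,\hat f(x))$ converges in probability, in the Wasserstein distance $W_2$, to the law of $(y,\lambda)$ in (5).*

In particular, the regression error tends to $\mathbb E(y-\lambda)^2$. For labels $\pm1$, the classification error tends to $\mathbb P(y\lambda<0)$, unless $\lambda$ vanishes identically.

Sections 4 and 5 prove the theorem, with the technical steps in the appendices.

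## 4 Kernel learning and polynomial models

We identify kernels with operators on $L^2$ of the input distribution. For functions, $\|\cdot\|$ is the $L^2$ norm. For operators it is the operator norm, and $\|\cdot\|_p$ is the Schatten norm. We write $X\prec a$ if every fixed $L^p$ norm of $X$ is at most $aD^{o(1)}$. This relation survives maxima over polynomially many uniformly controlled variables.

We often use two Gaussian facts. All $L^p$ norms of polynomials of bounded degree are equivalent (hypercontractivity). Also $\|f-\mathbb Ef\|_{L^p}\le C_p\|\nabla f\|_{L^p}$ (Poincaré).

The features satisfy
$$\|\phi(x)\|\prec1,\qquad\|\nabla\phi(x)\|\prec D^{-1/2}.\tag{7}$$
The first bound follows by induction, since the pre-activations of each layer are conditionally Gaussian. For the second, $\nabla\phi^{k-1}$ has rank at most $D$ and is independent of $F^k$. Hence $\|F^k\nabla\phi^{k-1}\|\prec\sqrt{N_k}\,\|\nabla\phi^{k-1}\|$, while the slopes of the activations are $\prec1$. By Markov's inequality and Borel–Cantelli, (7) also holds for almost every fixed sequence of matrices.

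Let $T^k(x,x')=\phi^k(x)\cdot\phi^k(x')$ and $T=T^M$. The central object is the filter
$$A=A_s=sPT(1+sPT)^{-1}.$$

To control non-Gaussian effects we need a seminorm. Suppose $\Lambda$ is an integer. For an operator $X$, let $X_x$ be the symmetric tensor of order $\Lambda$ with entries $(Xp_I)(x)$ at distinct indices $I$, and zero at repeated indices. Let $X_x^{(j)}$ be this tensor viewed as a $D^j\times D^{\Lambda-j}$ matrix. Define
$$[X]=n^{-1/2}\sum_{0<j<\Lambda}\mathbb E_x\|X_x^{(j)}\|_4,\qquad\text{so that}\quad[X]\le Cn^{-1/2}\|X\|_2.\tag{8}$$

**Proposition 2.** *We have $\mathsf m<1$. For each $s>0$, the following hold in probability.*

1. *$\operatorname{Tr}T\to1$ and $\operatorname{Tr}A=O(n)$. Moreover $\operatorname{Tr}A/P\to\mathsf d$ and $\operatorname{Tr}A^2/P\to\mathsf d-s\mathsf d'$.*
2. *$\operatorname{Tr}\Pi_r(1-A)/D_r\to0$ for every integer $0\le r<\Lambda$.*
3. *If $\Lambda$ is an integer, then $\operatorname{Tr}\Pi_\Lambda A/D_\Lambda\to\mathsf m$, $\operatorname{Tr}\Pi_\Lambda A^2/D_\Lambda\to\mathsf m-s\mathsf m'$ and $[A-\mathsf m]\to0$.*

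The proof is in Appendices A and B. The next statement, proved in Appendix C, is the equivalent polynomial model. We regard functions of $\xi$ as functions of $x$ through (1).

**Proposition 3.** *Fix $s>0$ and $v\in\mathcal P_=$. Put $e=(A-\mathsf m)v$ and $\rho_F^2=(\mathsf m-\mathsf m^2-s\mathsf m')\|v\|^2$. The following hold in probability over the matrices and the teacher.*

1. *The law of $(\xi(x),e(x))$ converges in $W_2$ to that of $(\xi,\rho_FZ)$.*
2. *Let $\Phi(\xi,z)$ be polynomially bounded, uniformly Lipschitz in $z$, and continuous at almost every $\xi$. Then*
$$\|A\,\Phi(\xi,e)-\mathsf P_<\Phi-A\,\mathsf P_=\Phi\|\le|\mathbb E\,Z\Phi(\xi,\rho_FZ)|+o(1),$$
*where the projections are those of $\Phi(\xi,\rho_FZ)$.*

Thus the filter keeps the low weights, shrinks the critical weight while adding noise, and removes the high weights.

## 5 Cavity calculation

Every subsequence of dimensions has a further subsequence along which Propositions 2 and 3 hold almost surely for a countable dense set of parameters. The filter, and the functions $\Phi$ used below, depend on finitely many parameters in a locally Lipschitz way, uniformly in $D$. So the conclusions then hold for all parameters.

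We fix such a realization of the matrices and the teacher, satisfying (7). It remains to prove convergence in probability over the training set. Appendix E shows that (6) has at most one solution, so we may pass to further subsequences freely.

### 5.1 A smoothed problem

For an integer $t$, let $\mathcal L^t(y,\lambda)=\inf_z\{\mathcal L(y,z)+t|\lambda-z|\}$. Let $\mathcal L_t$ be its convolution in $\lambda$ with a smooth even density supported in $[-1/t,1/t]$. Then
$$\mathcal L^t\le\mathcal L_t\le\mathcal L+C/t^2,\qquad|\mathcal L_t'|\le t,\qquad0\le\mathcal L_t''\le C,$$
and all higher derivatives are bounded for fixed $t$.

Let $\hat f_t=\hat w_t\cdot\phi$ minimize (2) with loss $\mathcal L_t$ and the extra penalty $\frac\epsilon2\|w\cdot\phi\|^2$, where $\epsilon=1/t$. Until Section 5.3, $t$ is fixed and $\eta_\chi$ refers to $\mathcal L_t$.

**Proposition 4.** *Let $\bar f=\mathbb E\hat f_t$ and $q=\mathbb E\|\hat f_t-\bar f\|^2$. Then $q=O(1)$, and there is $0\le\chi\le\operatorname{Tr}T/\zeta$ with the following properties. Put*
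$$\lambda=\bar f(x)+\sqrt qZ,\qquad\alpha=\eta_\chi(y,\lambda),\qquad\hat\chi=\epsilon-\mathbb E\,\partial_\lambda\eta_\chi(y,\lambda),\qquad A=A_{\hat\chi/\zeta}.$$

1. *$\chi\hat\chi=\operatorname{Tr}A/P+o(1)$ and $q\hat\chi^2=\mathbb E\alpha^2\operatorname{Tr}A^2/P+o(1)$.*
2. *$\zeta\bar f=PT\big(\mathbb E[\alpha\mid x]-\epsilon\bar f+o(1)\big)$, with the error measured in $L^2$.*
3. *If $\Phi(x,y,\cdot)$ and its first four derivatives are uniformly bounded, then $\mathbb E_{x,y}\Phi(x,y,\hat f_t(x))-\mathbb E\Phi(x,y,\lambda)\to0$ in mean square.*
4. *Let $\lambda^1$ be the prediction at $x^1$ when example 1 is left out. Then $\hat f_t(x^1)-\lambda^1-\chi\eta_\chi(y^1,\lambda^1)\to0$ in mean square.*

The proof is in Appendix D.

### 5.2 Solution of the equation for the mean

Pass to a subsequence on which $\chi$ and $q$ converge, and use the same letters for their limits. Given $(u,v,\hat\chi)$, define $\lambda$ and $\alpha$ by (5) with $\rho^2=q+\rho_F^2$. The map
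$$(u,v,\hat\chi)\mapsto\Big(\frac{\mathsf P_<\alpha}\epsilon,\ \frac{\mathsf P_=\alpha}{\hat\chi(1-\mathsf m)+\epsilon\mathsf m},\ \epsilon-\mathbb E\,\partial_\lambda\eta_\chi(y,\lambda)\Big)$$
is continuous. It preserves the set $\|u\|,\|v\|\le t/\epsilon$, $\epsilon\le\hat\chi\le\epsilon+C$. Brouwer's theorem gives a fixed point, at which
$$\hat\chi=\epsilon-\mathbb E\,\partial_\lambda\eta_\chi,\qquad\mathsf P_<(\alpha-\epsilon\lambda)=0,\qquad\mathsf P_=(\alpha-\epsilon\lambda)=\hat\chi(1-\mathsf m)v.\tag{9}$$

We claim that $\bar f$ is close to $f_*=u+Av=u+\mathsf mv+e$. Define
$$\mathcal G(f)(x)=\mathbb E_{\varepsilon,Z}\,\eta_\chi\big(Y(\xi(x),\varepsilon),f(x)+\sqrt qZ\big)-\epsilon f(x).$$
The function $f_*+\mathcal G(f_*)/\hat\chi$ has the form $\Phi(\xi,e)$. By (9), it satisfies $\mathbb E\,\partial_z\Phi=0$, $\mathsf P_<\Phi=u$ and $\mathsf P_=\Phi=v$. Gaussian integration by parts gives $\mathbb E\,Z\Phi=0$.

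By Proposition 3, $f_1=A\Phi(\xi,e)$ equals $f_*+o(1)$. The definition of $A$ then gives
$$\zeta f_1=PT\big(\mathcal G(f_*)+\hat\chi(f_*-f_1)\big)=PT\big(\mathcal G(f_1)+o(1)\big).$$
By Proposition 4, $\bar f$ satisfies the same equation. Since $T\succeq0$ and $\eta_\chi$ is nonincreasing in $\lambda$,
$$0\le\langle\bar f-f_1,\ \mathcal G(\bar f)-\mathcal G(f_1)+o(1)\rangle\le-\epsilon\|\bar f-f_1\|^2+o(1)\|\bar f-f_1\|.$$
Hence $\|\bar f-f_*\|\to0$.

Propositions 2–4 now show that the law of $(y,\hat f_t(x))$ converges to that of $(y,\lambda_t)$. Here $\lambda_t$ has the form (5), and its parameters solve (9) and the last two equations of (6).

The squares $\hat f_t(x)^2$ are uniformly integrable in $D$. For $\bar f$ this follows from Proposition 3. For $\hat f_t-\bar f$ it follows from convergence in law to $\sqrt qZ$, together with convergence of the variance.

### 5.3 Removal of the smoothing

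**Bounds on the predictions.** A nonnegative loss with $\mathcal L''\le C$ satisfies $|\mathcal L'|^2\le2C\mathcal L$, so $\sqrt{\mathcal L}$ is Lipschitz. Leaving out example 1 moves the weights by at most $|\mathcal L'(y^1,\hat f(x^1))|\,\|\phi(x^1)\|/\zeta$. The leave-one-out prediction $\lambda^1$ of problem (2) therefore obeys
$$\mathcal L(y^1,\lambda^1)\le C\big(1+\|\phi(x^1)\|^4\big)\,\mathcal L(y^1,\hat f(x^1)).\tag{10}$$
The same holds for the smoothed problem, uniformly in $t$.

Comparison with $w=0$ bounds the expected training loss. By (7) and Poincaré, $\|\phi\|^2\le2$ outside an event of probability smaller than any power of $D$. On that event, the crude bound $\|\hat w\|^2\le C\sum_\mu(1+(y^\mu)^2)$ suffices. Applying (10) with $P+1$ examples shows that both problems have bounded expected test loss, uniformly in $t$.

In case (a) this gives $\mathbb E\|\hat f\|^2=O(1)$. For polynomials we argue as follows, in either case. By monotone convergence there are $R,t_0$ such that
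$$\mathbb E_\varepsilon[\mathcal L^{t_0}(y,\pm R)-\mathcal L^{t_0}(y,0)]>1$$
on a set of $\xi$ whose probability is as close to one as we wish. On this set, convexity gives $\mathbb E_\varepsilon\mathcal L^{t_0}(y,\lambda)\ge|\lambda|/R-1$. By the Paley–Zygmund inequality, a Gaussian polynomial $f$ of bounded degree exceeds $\|f\|/2$ in modulus with probability bounded below. Thus $\|f\|\le C(1+\mathbb E\mathcal L^{t_0}(y,f))$.

It follows that $\|\lambda_t\|$ is bounded for $t\ge t_0$, and that $\|\hat f\|$ is bounded in probability in case (b).

**Limit of the equations.** Along a subsequence of $t$, the parameters $u$, $\mathsf mv$, $\rho$ and $\chi$ converge. The first two derivatives of $\mathcal L_t$ converge locally uniformly to those of $\mathcal L$, and $|\eta_\chi|\le C(1+|y|+|\lambda|)$. By dominated convergence, $\hat\chi$ has a positive limit. Since $\mathsf m<1$, equation (9) shows that $v$ converges too. The limit solves (6). This proves existence, and $\lambda_t\to\lambda$.

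**Comparison of the two students.** We have $\mathcal L^t=\mathcal L$ wherever $|\mathcal L'|\le t$. Optimality of $\hat w_t$ in the smoothed problem therefore gives
$$\mathcal E(\hat w_t)-\mathcal E(\hat w)\le\frac1P\sum_\mu\big(\mathcal L\,1_{\{2C\mathcal L>t^2\}}\big)(y^\mu,\hat f_t(x^\mu))+\frac C{t^2}+\frac{\|\hat f\|^2}{2t}.\tag{11}$$
By Proposition 4(4), the training predictions $\hat f_t(x^\mu)$ converge in law with their second moments. Their limits have fourth moments bounded uniformly in $t$. So the right side of (11) tends to zero in probability as $D\to\infty$ and then $t\to\infty$. In case (a) it also tends to zero in mean.

Put $f=\hat f_t-\hat f$. Taylor's formula at the minimizer $\hat w$ bounds the left side of (11) below by
$$\frac\zeta{2P}\|\hat w_t-\hat w\|^2+\frac{c_R}P\sum_\mu\min\{1,f(x^\mu)^2\}\,1_{\{|y^\mu|,|\hat f_t(x^\mu)|\le R\}},$$
with $c_R>0$ for every $R$. Hence both $\|\hat w_t-\hat w\|^2/P$ and the empirical mean of $\min\{1,|f|\}$ vanish in the iterated limit.

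By symmetrization and contraction [21],
$$\mathbb E\sup_{\|w\|\le\delta\sqrt P}\Big|\mathbb E_x\min\{1,|w\cdot\phi(x)|\}-\frac1P\sum_\mu\min\{1,|w\cdot\phi(x^\mu)|\}\Big|\le C\delta.$$
Thus $\mathbb E_x\min\{1,|f(x)|\}$ vanishes as well. This proves weak convergence in Theorem 1.

For convergence in $W_2$ we need uniform integrability of $\hat f(x)^2$. In case (b) it follows from hypercontractivity. In case (a), the left side of (11) dominates $cP^{-1}\sum_\mu f(x^\mu)^2$, so $\hat f(x^1)^2$ is uniformly integrable. Inequality (10), applied with $P+1$ examples, transfers this to the test prediction. Theorem 1 is proved. ∎

## 6 Special regimes

**Quadratic loss.** For $\mathcal L=(y-\lambda)^2/2$, system (6) gives $u=\mathsf P_<y$, $v=\mathsf P_=y$ and $\zeta s+\mathsf d(s)=1$. The regression error is
$$\epsilon_g=\frac{\mathbb E(y-u-v)^2+(1-\mathsf m-s\mathsf m')\|v\|^2}{1-\mathsf d+s\mathsf d'}.\tag{12}$$

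**One layer.** Take $M=1$ and $K=L_1=L$ an integer. With $\gamma=\lim D_L/P$ and $\mu_\perp^2=\sum_{j>L}c_{1j}$, equations (4) become
$$\omega=1-\pi_1\mathsf d,\qquad\mathsf d=s\omega\mu_\perp^2+\gamma\mathsf m,\qquad\mathsf m=\frac{s\omega c_{1L}}{\gamma+s\omega c_{1L}}.$$
These are the equations for the $\chi$ variables in case (ii) of [1], with $\omega=\zeta\chi^{(0)}$ and $\mathsf m=\chi^{(L)}\hat\chi^{(L)}$.

The Gaussian ansatz of [1] keeps only the part of $u+v$ that is linear in $\xi$. This is exact for polynomial regression. It fails for $y=\operatorname{sgn}\xi_1$ when $\Lambda>3$, because $u$ then contains $\mathrm{He}_3(\xi_1)$. This is the mechanism identified in [9].

**A narrow layer.** Take $M=2$, an irrational $L_1>1$, and $L_2>K$. Suppose that all Hermite coefficients other than $c_{10}$ are nonzero. Let $K=a_0+a_1L_1$ with integers $a_0\ge0$ and $a_1\ge1$. Let $b>0$ be the coefficient of $t_0^{a_0}t_1^{a_1}$ in $g_2$, and put $\gamma=\lim D^{a_0}N_1^{a_1}/(a_0!\,a_1!\,P)$. For the quadratic loss,
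$$\zeta s+sh_2+\frac{\gamma sb}{\gamma+sb}=1,\qquad\epsilon_g=\frac{\mathbb E(y-\mathsf P_<y)^2}{1-\gamma\big(\frac{sb}{\gamma+sb}\big)^2}.$$
The denominator is less than one, and it tends to one as $\gamma\to0$ or $\gamma\to\infty$. Unless $y\in\mathcal P_<$, the error therefore rises near $P\sim D^{a_0}N_1^{a_1}$ and returns to the same plateau. The student overfits a family of features that carries no information about the teacher. These peaks are absent from the shallow model and at infinite width.

## 7 Conclusions and perspectives

The effect of all the widths on the generalization error is contained in the truncated recursion (3) and the scalar equations (4). The loss and the labels enter only afterwards, through (6).

Several cases remain open. Assumption 3(b) excludes, for example, $N_1\sim D^2$ with $P\sim N_2\sim D^4$, where we do not expect the critical components to have flat spectra. We also do not cover uncentered hidden activations, $\zeta=0$, the hinge loss, or the logistic loss with non-polynomial activations. The theorem is asymptotic and gives no finite-size rate.

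## A Kernel of a deep network

In this appendix the activations are polynomial. All kernels then act on a space $\mathcal V$ of polynomials of bounded degree. Write $\odot$ for the pointwise product of kernels. It preserves positivity, and ranks are submultiplicative under it. For symmetric kernels, hypercontractivity and the spectral decomposition give
$$\begin{gathered}\|X(x,x)\|_{L^p}\le C\|X\|_1,\qquad\|X(x,x')\|_{L^p}\le C\|X\|_2,\\ \|X\odot X'\|_i\le C\|X\|_i\|X'\|_i\quad(i=1,2).\end{gathered}\tag{A.1}$$

Write $X\approx X'$ if $\|X-X'\|_1\to0$ in probability. All trace norms below have bounded moments, so this convergence also holds in every $L^p$.

Given the earlier layers, the neurons $U_i(x)=\sigma_k(F_i^k\cdot\phi^{k-1}(x))$ are i.i.d., and $T^k=N_k^{-1}\sum_iU_i\otimes U_i$. Let $\bar T^k$ be the conditional mean of $T^k$.

**Lemma 5.** *There are positive semidefinite kernels $E_0=T^0,E_1,\dots,E_M$, with $E_k$ determined by the first $k$ layers, such that:*

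1. *$\operatorname{rank}E_k\le N_k$, $\|E_k\|_2\prec N_k^{-1/2}$, and $E_k(x,x)\to1$ in every $L^p$.*
2. *$\bar T^k\approx\kappa_k(g_{k-1})(E)$ and $T^k\approx g_k(E)$, with products taken pointwise.*
3. *For independent inputs $x,x'$, the variables $\sqrt{N_k}E_k(x,x')$, with $k=0$ or $k$ non-resonant, converge jointly and with all moments to independent standard Gaussians.*

*A variable $t_k$ that does not occur in $g_k$ is omitted.*

*Proof.* The case $k=0$ is immediate. Assume the claims up to $k-1$, and write $N=N_k$ and $\bar T=\bar T^k$. Mehler's formula gives
$$\bar T(x,x')=\sum_j\frac{\mu_j(x)\mu_j(x')}{j!}\,T^{k-1}(x,x')^j,\qquad\mu_j(x)=\mathbb E\,\sigma_k^{(j)}\Big(\sqrt{T^{k-1}(x,x)}\,Z\Big).$$
Each $\mu_j$ is a polynomial in $T^{k-1}(x,x)$, which tends to 1. By (A.1), $\bar T\approx\kappa_k(g_{k-1})(E)$.

Split this kernel as $X+X'$, where $X$ contains the monomials of exponent below $L_k$. Then $\operatorname{rank}X\le ND^{-c}$ for some $c>0$, and $\|X'\|_2\prec N^{-1/2}$. If the layer is non-resonant, the last bound improves by a power of $D$.

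Set $\vartheta=\tau/N$ for a resonant layer and $\vartheta=1/(\tau N)$ otherwise. We can choose $\tau=D^{o(1)}$ tending to infinity so that $\mathbb E\|X'\|_2^2=o(\vartheta)$. Let $\Pi^+$ and $\Pi^-$ be the spectral projections of $\bar T$ on $(\tau/N,\infty)$ and $[0,\vartheta]$.

We repeatedly use $\|\cdot\|_1\le\sqrt{\operatorname{rank}}\,\|\cdot\|_2$. Since $\operatorname{rank}(1-\Pi^-)\le\operatorname{Tr}\bar T/\vartheta$, we get $(1-\Pi^-)X'\approx0$. Let $\Pi_X$ project onto the range of $X$. Then $X'\Pi_X\approx0$, so $X\approx\bar T\Pi_X$. Moreover
$$\|(1-\Pi^+)\bar T\Pi_X\|_1\le(\tau/N)\operatorname{rank}X\to0.$$
Consequently $\Pi^+\bar T\approx X$ and $\Pi^-\bar T\approx X'$.

The remaining projection $1-\Pi^+-\Pi^-$ thus has vanishing trace against $\bar T$, and hence against $T^k$. By Cauchy–Schwarz, its product with $T^k$ is $\approx0$. Also $\mathbb E\|T^k-\bar T\|_2^2=O(1/N)$ and $\operatorname{rank}\Pi^+=O(N/\tau)$, so $\Pi^+T^k\approx\Pi^+\bar T$. Therefore
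$$T^k\approx X+\Pi^-T^k\Pi^-.$$

Let $\varrho$ be the coefficient of $t_k$ in $g_k$. If $\varrho=0$, the last term is $\approx0$. Otherwise define $E_k=\Pi^-T^k\Pi^-/\varrho$. This proves (2).

With $V_i=\Pi^-U_i$, the kernel $\varrho E_k(x,x')$ is the average of the conditionally independent variables $V_i(x)V_i(x')$. These have bounded moments and conditional mean $(\Pi^-\bar T)(x,x')$. The mean tends to $\varrho$ on the diagonal. For independent inputs it has $L^p$ norm $O(\sqrt\vartheta)$. Rosenthal's inequality gives (1) and the moment bounds needed for (3).

For (3) we first record a concentration estimate. For any operator $Q$ on $\mathcal V$, the Poincaré inequality in $F_i^k$ and hypercontractivity in $x$ give
$$\operatorname{Var}\langle U,QU\rangle\le C\|Q\|^2\,\|T^{k-1}\|\,(1+\operatorname{Tr}T^{k-1})^C=o(1)\|Q\|^2.\tag{A.2}$$
Indeed, for symmetric $Q$ the squared gradient is at most $4\|T^{k-1}\|\,\|\sigma_k'(F_i^k\cdot\phi^{k-1})\,QU\|^2$. Also $\|T^{k-1}\|\to0$, because $g_{k-1}$ has no constant term.

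Take $Q$ to be multiplication by $V_2^2-\varrho$, compressed to $\mathcal V$ and by $\Pi^-$. Its norm is at most $C\|V_2^2-\varrho\|$. Then (A.2) and $(\Pi^-\bar T)(x,x)\to\varrho$ give $\mathbb E\langle V_1^2-\varrho,V_2^2-\varrho\rangle^2\to0$.

This quantity is the mean square over $x,x'$ of $\mathbb E_U[(V(x)^2-\varrho)(V(x')^2-\varrho)]$. So the conditional second moment of $V(x)V(x')$ tends to $\varrho^2$. For a non-resonant layer, its conditional mean is $o(N^{-1/2})$. Lyapunov's central limit theorem, applied conditionally on $x,x'$ and the earlier layers, proves (3). ∎

Separating distinct from repeated indices in $(x\cdot x')^r$ gives
$$E_0^{\odot r}\approx\Pi_r/D_r.\tag{A.3}$$
The other critical monomials have flat spectra too.

**Lemma 6.** *There are mutually orthogonal projections $\Pi_{\mathbf a}$, $\mathbf a\in\mathcal C$, determined by the first $k_0$ layers, such that $E^{\mathbf a}\approx\Pi_{\mathbf a}/N_{\mathbf a}$. For $\mathbf a=(\Lambda,0,\dots,0)$ one can take $\Pi_\Lambda$.*

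*Proof.* By Assumption 3(b), these monomials involve no resonant layer. Define the kernel
$$K_{\mathbf a}(x,x')=\prod_kN_k^{-a_k/2}\,\mathrm{He}_{a_k}\big(\sqrt{N_k}E_k(x,x')\big).$$
Then $K_{\mathbf a}\approx E^{\mathbf a}$, so $\mathbb E\operatorname{Tr}K_{\mathbf a}\to1$. Its rank is at most $\prod_k\binom{N_k+a_k}{a_k}=(1+o(1))N_{\mathbf a}$. By Lemma 5(3),
$$\mathbb E\operatorname{Tr}K_{\mathbf a}K_{\mathbf b}=\delta_{\mathbf{ab}}/N_{\mathbf a}+o(1/n).$$
Let $\Pi_{\mathbf a}$ project onto the range of $K_{\mathbf a}$. Expanding the square gives $\mathbb E\|N_{\mathbf a}K_{\mathbf a}-\Pi_{\mathbf a}\|_2^2=o(n)$. Hence $K_{\mathbf a}\approx\Pi_{\mathbf a}/N_{\mathbf a}$, and $\mathbb E\operatorname{Tr}\Pi_{\mathbf a}\Pi_{\mathbf b}=o(n)$ for $\mathbf a\ne\mathbf b$.

Now orthogonalize the ranges successively. When $\Lambda$ is an integer, start from $\Pi_\Lambda$, as (A.3) allows. Projecting the range of $\Pi$ off that of $\Pi'$ changes $\Pi$ by at most $2\operatorname{Tr}\Pi\Pi'$ in squared Hilbert–Schmidt norm. All ranks are $O(n)$, so the changes are $o(n)$ in trace norm. ∎

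## B Results on resolvents

Here we prove Proposition 2, first for polynomial activations.

Suppose that $X,X'\succeq0$ differ by an operator of rank $r$ plus one of trace norm $\delta$. The resolvent identity gives the same kind of decomposition for the difference of their resolvents, whose operator norm is at most one. Hence
$$\|(1+X)^{-1}-(1+X')^{-1}\|_1\le r+\delta.\tag{B.1}$$
By (8), a change of $o(n)$ in this norm is also negligible in $[\cdot]$.

### B.1 One layer

Fix $k>k_0$, condition on the earlier layers, and write $N=N_k$. Let $G\succeq0$ be an operator on $\mathcal V$ with $\|G\|=O(1)$, determined by those layers. For a constant $z\ge0$, put
$$R=(1+G+znT^k)^{-1},\qquad\bar R(\omega)=(1+G+\omega zn\bar T^k)^{-1},\qquad\operatorname{df}_G(X)=\tfrac1n\operatorname{Tr}\big(1-(1+G)X\big).$$

**Lemma 7.** *Suppose that $\omega\ge0$ satisfies $1-\omega=\pi_k\operatorname{df}_G(\bar R(\omega))+o(1)$. Then, in probability, $[R-\bar R(\omega)]\to0$, and $\operatorname{Tr}Q(R-\bar R(\omega))=o(n)$ for every bounded $Q$ determined by the earlier layers.*

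*Proof.* Project the neurons off the eigenvectors of $\bar T^k$ with eigenvalue above $(\log D)/n$. By (B.1), we may thus assume that $\bar T=\bar T^k$ has norm at most $(\log D)/n$.

Let $R_i$ be the resolvent without neuron $i$. Then
$$R-R_i=-\frac{zn}N\beta_i\,R_iU_i\otimes R_iU_i,\qquad\beta_i=\Big(1+\frac{zn}N\langle U_i,R_iU_i\rangle\Big)^{-1}.\tag{B.2}$$
The Efron–Stein inequality gives $\operatorname{Var}\operatorname{Tr}QR\le Cn\|Q\|^2$. Together with (A.2), this shows that $\beta_i-\omega_*\to0$, where $\omega_*=(1+\frac{zn}N\mathbb E\operatorname{Tr}\bar TR)^{-1}$.

Write $\bar R=\bar R(\omega_*)$. For $\|Q\|\le1$, the resolvent identity and $RU_1=\beta_1R_1U_1$ give
$$\frac1n\operatorname{Tr}Q(\mathbb ER-\bar R)=z\,\mathbb E\big[(\omega_*-\beta_1)\langle U_1,\bar RQR_1U_1\rangle\big]+z\omega_*\,\mathbb E\operatorname{Tr}Q(R-R_1)\bar T\bar R.$$
The right side is $o(1)$, uniformly in $Q$. Hence $\|\mathbb ER-\bar R\|_1=o(n)$.

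Next, $n\operatorname{df}_G(R)=\sum_i(1-\beta_i)$. So $\omega_*$ satisfies the same approximate equation as $\omega$. Since $\operatorname{df}_G(\bar R(\cdot))$ is nondecreasing, $\omega_*-\omega\to0$. This proves the claim on traces.

It remains to show that $[R-\mathbb ER]\to0$. Fix $0<j<\Lambda$. Reveal the neurons one at a time, and write $(R-\mathbb ER)_x^{(j)}$ as a martingale $X_N$ with increments $\Delta_i$. Expanding the fourth power gives
$$\mathbb E\|X_i\|_4^4-\mathbb E\|X_{i-1}\|_4^4\le C\,\mathbb E\big(\|X_{i-1}^\top\Delta_i\|_2^2+\|X_{i-1}\Delta_i^\top\|_2^2+\|\Delta_i\|_2^4\big).$$
By Jensen's inequality, we may replace $\Delta_i$ on the right by $(R-R_i)_x^{(j)}$. By (B.2), this is an $O(n/N)$ multiple of $V(x)W$. Here $V=R_iU_i$, and $W$ is the matrix formed from the coefficients $\langle V,p_I\rangle$.

The covariance of $V$ over neuron $i$ has norm at most $(\log D)/n$. The matrix $W$ has at most $D^{\Lambda-1}$ rows and at most $D^{\Lambda-1}$ columns. So for unit vectors $a$, both $\mathbb E_{U_i}\|Wa\|^2$ and $\mathbb E_{U_i}\|W^\top a\|^2$ are at most $C(\log D)/D$.

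Hypercontractivity in $F_i^k$ separates off the factor $\mathbb E_{U_i}V(x)^2$, which has bounded moments by (A.1). Hypercontractivity in $x$ gives $\mathbb E\|X_{i-1}\|_2^4\le Cn^2$. Summing over $i$,
$$\mathbb E\|X_N\|_4^4\le CN\Big(\frac nN\Big)^2n\,\frac{\log D}D+CN\Big(\frac nN\Big)^4=o(n^2).\qquad∎$$

### B.2 Induction over the layers

Take the solution of (4). For $k\ge k_0$ define
$$G_k=\sum_{j>k}s_j\sum_{\mathbf a}\frac{b_{j\mathbf a}}{\gamma_{\mathbf a}}\Pi_{\mathbf a},\qquad R^k=\Big(1+G_k+\frac{s_k}{\omega_k}nT^k\Big)^{-1},\qquad R^*=\Big(1+\sum_{\mathbf a}\frac{S_{\mathbf a}}{\gamma_{\mathbf a}}\Pi_{\mathbf a}\Big)^{-1}.$$
We claim that
$$\operatorname{df}_{G_k}(R^k)\to d_k,\qquad\operatorname{Tr}\Pi_{\mathbf a}(R^k-R^*)=o(n),\qquad[R^k-R^*]\to0.\tag{B.3}$$

For $k=k_0$ there are two possibilities. Either $T^{k_0}$ has rank $o(n)$, or $k_0=0$, $\Lambda=1$ and $T^0=\Pi_1/D$. In both cases (B.3) follows from (B.1).

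For $k>k_0$, Lemma 5 gives $\bar T^k\approx c_{k0}+c_{k1}T^{k-1}+b_k(E)$. The monomials of $b_k$ with exponent below $\Lambda$ have rank $o(n)$. Those with exponent $\Lambda$ have degree at least two, so they belong to $\mathcal C$ and are described by Lemma 6. The rest form a kernel $H\succeq0$ with $\operatorname{Tr}H\to h_k$ and $\|H\|_2^2=o(1/n)$.

Apply Section B.1 with $G=G_k$ and $z=s_k/\omega_k$. Since $c_{k1}s_k=s_{k-1}/\omega_{k-1}$, inequality (B.1) shows that $\bar R(\omega_k)$ is within $o(n)$ in trace norm of
$$R'=\big((R^{k-1})^{-1}+s_knH\big)^{-1}.$$
We have $\|R'-R^{k-1}\|_2\le s_kn\|H\|_2=o(\sqrt n)$. Moreover
$$\operatorname{df}_{G_k}(R')-\operatorname{df}_{G_k}(R^{k-1})=s_k\operatorname{Tr}HR^{k-1}(1+G_k)R'=s_kh_k+o(1),$$
because $\|R^{k-1}(1+G_k)R'-1\|_2=O(\sqrt n)$. By the induction hypothesis,
$$\operatorname{df}_{G_k}(R^{k-1})=\operatorname{df}_{G_{k-1}}(R^{k-1})+\frac1n\operatorname{Tr}(G_{k-1}-G_k)R^{k-1}\to d_{k-1}+s_k\sum_{\mathbf a}\frac{\gamma_{\mathbf a}b_{k\mathbf a}}{\gamma_{\mathbf a}+S_{\mathbf a}}.$$
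Thus $\operatorname{df}_{G_k}(\bar R(\omega_k))\to d_k$. Since $1-\omega_k=\pi_kd_k$, Lemma 7 applies and proves (B.3).

Put $\tilde A_s=snT(1+snT)^{-1}=1-R^M$. We have shown that
$$\operatorname{Tr}\tilde A_s/n\to d_M,\qquad\operatorname{Tr}\Pi_\Lambda\tilde A_s/D_\Lambda\to m,\qquad[\tilde A_s-m]\to0,\tag{B.4}$$
where the last two statements concern integer $\Lambda$.

For $r<\Lambda$, Lemma 5, (A.3) and Assumption 3(a) show that $T$ dominates $c\,\Pi_r/D_r$ up to a vanishing trace norm, with $c>0$. By (B.1) and operator monotonicity of the inverse, for every fixed $z>0$,
$$\operatorname{Tr}\Pi_r(1+zD_rT)^{-1}/D_r\le(1+cz)^{-1}+o(1).\tag{B.5}$$

### B.3 Conclusion of the proof

For Lipschitz activations, let $\sigma_k^J$ be the normalized Hermite truncations at degree $J$, used with the same matrices. Corresponding pre-activations are conditionally jointly Gaussian, so
$$\mathbb E\|\phi^k-\phi^{k,J}\|^2\le2\operatorname{Lip}(\sigma_k)^2\,\mathbb E\|\phi^{k-1}-\phi^{k-1,J}\|^2+2\,\mathbb E(\sigma_k-\sigma_k^J)(Z)^2+o(1).$$
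By Cauchy–Schwarz, the two output kernels differ in trace norm by an amount that vanishes as $D\to\infty$ and then $J\to\infty$. The coefficients in (3) and (4) converge as $J\to\infty$. By compactness and uniqueness, so does the solution of (4). Inequality (B.1) therefore extends (B.4) and (B.5) to Lipschitz activations. In both cases $\operatorname{Tr}T\to1$.

Part (2) of Proposition 2 follows from (B.5), since $P/D_r\to\infty$ and $z$ is arbitrary. Also $\operatorname{Tr}A\le\min\{sP\operatorname{Tr}T,N_M\}=O(n)$.

If $K\le L_M$, then $A=\tilde A_s$. The traces in (B.4) are concave in $s$, so their derivatives converge. The identity $s\,\partial_sA=A-A^2$ gives the remaining limits.

If $K>L_M$, then $\operatorname{Tr}A/P\to0$. Assumption 1 gives $h_M>0$, and (4) at parameter $z$ gives $\omega_M\le(1+zh_M)^{-1}$. For large $D$, the filter $A$ lies between $\tilde A_z$ and the projection onto the range of $T$, whose rank is at most $n$. Since $1-d_M=\omega_M$,
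$$\|A-\tilde A_z\|_1+\operatorname{Tr}A(1-A)\le\frac n{1+zh_M}+o(n).\tag{B.6}$$
By (B.4), $m$ is nondecreasing. Letting $z\to\infty$ proves part (3). Finally $S_{\mathbf a}\le Cz\omega_M\le C/h_M$, so $\mathsf m<1$. ∎

## C Hermite polynomials and Wick products

Here we prove Proposition 3. We fix matrices satisfying (7) and Proposition 2, and average over $\theta$ and $x$.

**Polynomials of the teacher.** Let $\mathbf j$ have weight $r$. For $|I|=r$, sum the products $\prod_b\theta_b$ over all partitions of $I$ into blocks $b$, with $j_\ell$ blocks of size $\ell$. There are $p=r!/\prod_\ell(j_\ell!\,\ell!^{j_\ell})$ such partitions. Let $\Theta_{\mathbf jI}$ be this sum, normalized to variance $1/D_r$. These variables are orthogonal for different pairs $(\mathbf j,I)$.

Set $G_{\mathbf j}=\sum_I\Theta_{\mathbf jI}p_I$. Then $\mathbb EG_{\mathbf j}^2=1$ and $\mathbb E\,\mathrm H_{\mathbf j}(\xi(x))^2\to1$. Integration by parts in $\theta$ gives
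$$\mathbb E\,\mathrm H_{\mathbf j}G_{\mathbf j}=\Big(pD_r\prod_\ell j_\ell!\,D_\ell^{-j_\ell}\Big)^{1/2}\to1.$$
So $\mathrm H_{\mathbf j}-G_{\mathbf j}\to0$ in mean square. Since $\mathbb E_\theta\,G_{\mathbf j}\otimes G_{\mathbf j}=\Pi_r/D_r$, Proposition 2 gives
$$(1-A)\mathrm H_{\mathbf j}\to0\quad(r<\Lambda),\qquad A\mathrm H_{\mathbf j}\to0\quad(r>\Lambda).\tag{C.1}$$

**Gaussianity of the fluctuation.** Suppose first that $K\le L_M$. For $\mathbf j$ of weight $\Lambda$, put $e_{\mathbf j}=(A-\mathsf m)G_{\mathbf j}$. If $v=\sum v_{\mathbf j}\mathrm H_{\mathbf j}$, then $e=\sum v_{\mathbf j}e_{\mathbf j}+o(1)$.

Let $\varsigma^2=\mathsf m-\mathsf m^2-s\mathsf m'$. List the fields $\xi_\ell$ and $e_{\mathbf j}/\varsigma$ as $X_1,X_2,\dots$. If $\varsigma=0$, then $e\to0$ and we list only the $\xi_\ell$. At fixed $x$, each $X_i(x)$ lies in a single Wiener chaos of $\theta$.

The covariances $\mathbb E_\theta X_i(x)X_{i'}(x')$ are bilinear forms with bounded matrices in the vector
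$$\Big(\phi(x),\ \big(p_I(x)/\sqrt{D_{|I|}}\big)_{1\le|I|\le\max\{B,\Lambda\}}\Big).$$
To see this, put $\Sigma=\mathbb E\phi\phi^\top$. Then $Af=\phi\cdot sP(1+sP\Sigma)^{-1}\mathbb E[\phi f]$, and the coefficient vector has norm at most $\sqrt{sP}\|f\|$.

The displayed vector satisfies (7). By Poincaré and Proposition 2, the covariances at $x=x'$ tend to $\delta_{ii'}$ in every $L^p$.

Write $C_i(x,x')=\mathbb E_\theta X_i(x)X_i(x')$. Its squared Hilbert–Schmidt norm is $1/D_\ell$ for $\xi_\ell$, and $O(1/n)$ for $e_{\mathbf j}/\varsigma$. Poincaré then gives $C_i(x,x')\prec D^{-1/2}$ for independent inputs.

We use the fourth moment theorem of Nualart, Peccati and Tudor [20, Theorems 5.2.7 and 6.2.3]. A vector of multiple Wiener integrals of fixed orders converges to a Gaussian vector if its covariances converge and all nontrivial self-contractions of its kernels tend to zero. By hypercontractivity, its moments then converge too.

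The norm of a self-contraction is the squared Schatten 4-norm of the kernel viewed as a matrix. For $e_{\mathbf j}(x)$, that matrix consists of boundedly many blocks. Each is a bounded multiple of a submatrix of some $n^{-1/2}(A-\mathsf m)_x^{(j)}$ with $0<j<\Lambda$. Since $[A-\mathsf m]\to0$, the $X_i(x)$ are asymptotically independent standard Gaussians, in probability over $x$.

**Products of the fields.** Let $\Psi=\prod_i\mathrm{He}_{n_i}(X_i)$ be nonconstant. Let $\Psi_r$ be its component in the $r$-th chaos, and $r_*$ the highest order.

Apply the same theorem jointly at $\theta$ and $\theta'=\theta/2+\sqrt3\,\theta''/2$, where $\theta''$ is an independent copy. It gives
$$\sum_{r\le r_*}2^{-r}\,\mathbb E\Psi_r^2=\mathbb E\,\Psi(\theta)\Psi(\theta')=2^{-r_*}\mathbb E\Psi^2+o(1).$$
Hence $\Psi-\Psi_{r_*}\to0$ in mean square.

The kernel of $\Psi_{r_*}$ is the symmetrized tensor product of the kernels of the $X_i$. Symmetrization is a projection, so
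$$\mathbb E_\theta\,\Psi_{r_*}\otimes\Psi_{r_*}\preceq C\bigodot_iC_i^{\odot n_i}.\tag{C.2}$$
The right side has vanishing Hilbert–Schmidt norm. Thus $\mathbb E_x\Psi\to0$ in probability. All moments over $x$ therefore converge, which proves part (1).

Suppose $\Psi$ contains some $e_{\mathbf j}$ and has $\sum_in_i\ge2$. Then the right side of (C.2) has squared Hilbert–Schmidt norm at most $D^{-1+o(1)}/n$. Since $\|A\|_2^2\le\operatorname{Tr}A=O(n)$, we get $A\Psi\to0$.

Now expand $\Phi(\xi,\sum v_{\mathbf j}e_{\mathbf j})$ in Hermite polynomials of the $X_i$. Convergence in law and bounded moments allow us to truncate the expansion with arbitrarily small mean square error, and $\|A\|\le1$. The terms that depend only on $\xi$ are handled by (C.1). The terms linear in the $e_{\mathbf j}$ and constant in $\xi$ have total limiting norm $|\mathbb E\,Z\Phi(\xi,\rho_FZ)|$. All other terms are removed by $A$. This proves part (2).

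If $K>L_M$, run the argument with $\tilde A_z-m(z)$ in place of $A-\mathsf m$ in the definition of $e$. The outer filter enters only through (C.1), $0\preceq A\preceq1$ and $\operatorname{Tr}A=O(n)$. By (B.6), the resulting changes in $e$ and $\rho_F$ vanish as $z\to\infty$. Since $\Phi$ is Lipschitz in its second argument, both conclusions pass to the limit. ∎

## D Leave-one-out estimates

Here we prove Proposition 4, omitting the index $t$. Put $\delta=D^{-1/2}$ and
$$\psi=(1+\epsilon P\Sigma/\zeta)^{-1/2}\phi,\qquad\Gamma=\mathbb E\psi\psi^\top.$$
In the features $\psi$, the smoothed problem has an ordinary ridge penalty. We now write $\hat w$ for its minimizer in these coordinates.

We have $\|\Gamma\|=O(1/P)$ and $\operatorname{Tr}\Gamma=O(1)$. For a fixed vector $a$ and matrix $Q$, (7) and Poincaré give
$$a\cdot\psi\prec\delta\|a\|,\qquad\psi^\top Q\psi-\operatorname{Tr}Q\Gamma\prec\delta\|Q\|,\qquad\operatorname{Var}(\psi^\top Q\psi)\prec\delta^2\|Q\|_2^2/P.\tag{D.1}$$
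The matrix Chernoff inequality [22], after truncation of the norms, gives $\|\sum_\mu\psi_\mu\psi_\mu^\top\|\prec1$.

**Influence of one example.** Let $\alpha_\mu=-\mathcal L'$ and $l_\mu=\mathcal L''$, evaluated at the $\mu$-th training prediction. Put $H=\zeta+\sum_\mu l_\mu\psi_\mu\psi_\mu^\top$. Let $\hat w_\mu$ and $H_\mu$ be the minimizer and Hessian without example $\mu$. Set $\Delta_\mu=\hat w-\hat w_\mu$ and $\chi_\mu=\psi_\mu^\top H_\mu^{-1}\psi_\mu$.

Strong convexity gives $\|\Delta_\mu\|\le C\|\psi_\mu\|$. By Efron–Stein, $q=O(1)$.

The unnormalized objective without example $\mu$ has gradient $\alpha_\mu\psi_\mu$ at $\hat w$. At $\hat w_\mu+\alpha_\mu H_\mu^{-1}\psi_\mu$, its gradient differs from this by
$$\sum_{\nu\ne\mu}O\big((\psi_\nu^\top H_\mu^{-1}\psi_\mu)^2\big)\psi_\nu.$$
Each inner product is $\prec\delta$, and their squares have sum $\prec1$. So the difference has norm $\prec\delta$, and strong convexity gives $\|\Delta_\mu-\alpha_\mu H_\mu^{-1}\psi_\mu\|\prec\delta$.

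It follows that $\psi_\nu\cdot\Delta_\mu\prec\delta$ for $\nu\ne\mu$, so $\|H-H_\mu-l_\mu\psi_\mu\psi_\mu^\top\|\prec\delta$. Up to errors of norm $\prec\delta$, we therefore have
$$\Delta_\mu=\alpha_\mu H_\mu^{-1}\psi_\mu,\qquad H_\mu^{-1}\psi_\mu=(1+l_\mu\chi_\mu)H^{-1}\psi_\mu.\tag{D.2}$$
The matrix $\Delta$ with columns $\Delta_\mu$ thus splits as
$$\Delta=\Delta'+\Delta'',\qquad\|\Delta'\|\prec1,\qquad\|\Delta''\|_2\prec\delta\sqrt P.\tag{D.3}$$

**Concentration.** Suppose a statistic $X$ and its leave-one-out versions satisfy
$$X-X_\mu-a\cdot\Delta_\mu\prec1/P,$$
where the random vector $a$ does not depend on $\mu$ and $\|a\|\prec P^{-1/2}$. Then Efron–Stein and (D.3) give $\operatorname{Var}X\prec\delta^2$. We use this twice.

First take $X=\mathbb E_{x,y}\Phi(x,y,\hat w\cdot\psi)$, where $\Phi$ has two bounded derivatives. Taylor's formula gives the condition with $a=\mathbb E_{x,y}[\Phi'\psi]$.

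Second take $X=\operatorname{Tr}GH^{-1}$, with $G$ deterministic and $\|G\|=O(1/P)$. We have $\|H-H_\mu\|_2\prec1$, so the second-order term of the resolvent expansion is $\prec1/P$. The removed rank-one term also contributes $\prec1/P$. Linearizing the other curvatures gives the condition with
$$a=-\sum_\nu\mathcal L'''_\nu\,(\psi_\nu^\top H^{-1}GH^{-1}\psi_\nu)\,\psi_\nu.$$
Combining this with (D.1), for every bounded deterministic symmetric $Q$ commuting with $\Gamma$,
$$\psi_\mu^\top QH_\mu^{-1}\psi_\mu=\mathbb E\operatorname{Tr}Q\Gamma H^{-1}+o(1)\quad\text{in mean square}.\tag{D.4}$$
Set $\chi=\mathbb E\operatorname{Tr}\Gamma H^{-1}$. By (D.2) and (D.4), $\hat f(x^1)=\lambda^1+\chi\alpha_1+o(1)$. Hence $\alpha_1=\eta_\chi(y^1,\lambda^1)+o(1)$, which proves part (4).

**Gaussian fluctuations.** Let $\tilde w=\hat w-\mathbb E\hat w$. At a test point, put $W=\psi\cdot\tilde w$ and $W'=\psi\cdot Q\tilde w$, with $Q$ bounded and deterministic. We claim that
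$$\mathbb E[W'\varphi(x,y,W)]=\mathbb E[W'W]\,\mathbb E\varphi'(x,y,W)+o(1),\tag{D.5}$$
uniformly over bounded $\varphi$ with three bounded derivatives.

Write $\tilde w=\sum_\mu n_\mu$ as a sum of martingale differences over the examples. Each $n_\mu$ has norm $\prec1$ and mean zero given all examples except $\mu$. Therefore
$$\mathbb E[W'\varphi(W)]=\sum_\mu\mathbb E\big[(\psi\cdot Qn_\mu)\big(\varphi(W)-\varphi(W-\psi\cdot\Delta_\mu)\big)\big]=\mathbb E[\psi^\top J\psi\,\varphi'(W)]+o(1),$$
where $J=Q\sum_\mu n_\mu\Delta_\mu^\top$. The Taylor error is $\prec\delta$, because $\psi\cdot Qn_\mu\prec\delta$ and $\mathbb E(\psi\cdot\Delta_\mu)^2=O(1/P)$.

By (D.3), $J$ is the sum of a matrix of Hilbert–Schmidt norm $\prec\sqrt P$ and one of trace norm $\prec\delta P$. So (D.1) and $\|\Gamma\|=O(1/P)$ let us replace $\psi^\top J\psi$ by $\operatorname{Tr}J\Gamma$, which is $\prec1$. The statistic $\mathbb E_{x,y}\varphi'$ has variance $\prec\delta^2$, so the expectation factorizes up to $o(1)$. Finally, $\mathbb E\operatorname{Tr}J\Gamma=\mathbb E[W'W]$ exactly. This proves (D.5).

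Differentiate $\mathbb E\,\Phi(x,y,\bar f+\sqrt rW+\sqrt{(1-r)q}\,Z)$ in $r\in(0,1)$. By (D.5) with $Q=1$, the derivative is $o(1)/\sqrt r$. Integrating and using concentration proves part (3), uniformly in $\Phi$.

Leaving out one example changes $W$ and $W'$ by $o(1)$ in mean square. So these statements also apply to the leave-one-out prediction $\lambda^1$.

**The equations.** Stationarity reads $\zeta\hat w=\sum_\mu\alpha_\mu\psi_\mu$. Taking expectations,
$$\zeta\bar f=PT(1+\epsilon PT/\zeta)^{-1}\,\mathbb E[\alpha_1\mid x^1=\cdot\,].$$
Apply part (3) to $b(x)\eta_\chi(y,\lambda)$ for all $|b|\le1$. This shows that $\mathbb E[\alpha_1\mid x^1=x]-\mathbb E[\alpha\mid x]$ tends to zero in $L^1$. It is bounded, so it also tends to zero in $L^2$. Part (2) follows.

Put $\hat\chi_0=\hat\chi-\epsilon$ and $\bar R=(\zeta+P\hat\chi_0\Gamma)^{-1}$. Parts (3) and (4) give $\mathbb E[l_1/(1+\chi l_1)]=\hat\chi_0+o(1)$.

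For $Q$ as in (D.4), take $G=Q\Gamma\bar R$ in the identity
$$\operatorname{Tr}G=\zeta\operatorname{Tr}GH^{-1}+\sum_\mu l_\mu\psi_\mu^\top GH^{-1}\psi_\mu.$$
Since $PG$ is bounded, (D.2) and (D.4) give
$$\operatorname{Tr}Q\Gamma\bar R=\mathbb E\operatorname{Tr}G(\zeta+P\hat\chi_0\Gamma)H^{-1}+o(1)=\mathbb E\operatorname{Tr}Q\Gamma H^{-1}+o(1).\tag{D.6}$$
In particular, $\chi=\operatorname{Tr}\Gamma\bar R+o(1)$.

Now take $Q=P\Gamma\bar R$. Stationarity and (D.2)–(D.6) give
$$\frac\zeta P\,\mathbb E\,\tilde w^\top Q\tilde w=\mathbb E[\alpha_1\psi_1^\top Q\tilde w]=-\hat\chi_0\,\mathbb E\,\tilde w^\top Q\Gamma\tilde w+\mathbb E\alpha^2\operatorname{Tr}Q\Gamma\bar R+o(1).$$
The two terms come from writing $\tilde w=(\hat w_1-\mathbb E\hat w)+\Delta_1$. Since $(\zeta/P+\hat\chi_0\Gamma)Q=\Gamma$, we obtain $q=P\,\mathbb E\alpha^2\operatorname{Tr}(\Gamma\bar R)^2+o(1)$.

Finally, $\Gamma\bar R=\Sigma(\zeta+P\hat\chi\Sigma)^{-1}$ has the same nonzero eigenvalues as $A/(P\hat\chi)$. This proves part (1). ∎

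## E Uniqueness of the order parameters

Take two solutions of (6), realized with the same $\xi,\varepsilon,Z$. Let $\Delta$ denote the difference between their values. Put $\beta^2=\mathbb E\alpha^2$ and $\hat\lambda=\lambda+\chi\alpha$, so that $\alpha=-\mathcal L'(y,\hat\lambda)$.

Integration by parts gives $\mathbb E[\alpha Z]=-\hat\chi\rho$. By (6) and Cauchy–Schwarz,
$$\mathbb E[\Delta\alpha\,\Delta\hat\lambda]\ge\Delta\beta\,\Delta(\chi\beta)+\big\langle\Delta(\mathsf mv),\Delta(\hat\chi(1-\mathsf m)v)\big\rangle-\Delta\rho\,\Delta(\hat\chi\rho)=:\mathcal I.$$
We show that $\mathcal I\ge0$.

Choose a sequence of kernels for which Proposition 2 holds at both values of $s$. Let $\nu$ be $1/P$ times the counting measure of the nonzero eigenvalues of $PT$. For integer $\Lambda$, define a probability measure $\nu'$ by $\int f\,d\nu'=\operatorname{Tr}\Pi_\Lambda f(PT)/D_\Lambda$. For other $\Lambda$, omit the terms containing $v$.

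For each solution, put $a(z)=sz/(1+sz)$ and
$$J=\big(\beta a/\hat\chi,\ (a-\mathsf m)v\big)\in L^2(\nu)\oplus L^2(\nu';\mathcal P_=).$$
By Proposition 2 and (6), $\|J\|\to\rho$, $\int a\,d\nu\to\chi\hat\chi$ and $\int a\,d\nu'\to\mathsf m$. Cauchy–Schwarz gives $\langle\Delta J,\Delta(\hat\chi J)\rangle\ge\Delta\rho\,\Delta(\hat\chi\rho)-o(1)$. Substituting,
$$\mathcal I+o(1)\ge\int\Delta(\beta a/\hat\chi)\,\Delta\big(\beta(1-a)\big)\,d\nu+\int\big\langle\Delta(av),\Delta(\hat\chi(1-a)v)\big\rangle\,d\nu'.$$
Since $\zeta a=z\hat\chi(1-a)$, each integrand is $z/\zeta$ times a square. Hence $\mathcal I\ge0$.

Strict convexity gives $\Delta\alpha\,\Delta\hat\lambda<0$ wherever $\Delta\hat\lambda\ne0$. The two solutions therefore have the same $\hat\lambda$ and $\alpha$.

With $l=\mathcal L''(y,\hat\lambda)$, both values of $\chi$ solve
$$\mathbb E\frac{\chi l}{1+\chi l}=\mathsf d\Big(\frac1\zeta\,\mathbb E\frac l{1+\chi l}\Big).$$
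The left side is strictly increasing in $\chi$. The right side is nonincreasing, because $\mathsf d$ is nondecreasing by Proposition 2. So $\chi$ and $\hat\chi$ agree, and hence $\lambda$, $u$ and $\rho$ agree. Since $\mathsf m<1$, equation (6) determines $v$ as well. ∎
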